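# A FINITE EXISTENCE CRITERION FOR THE LEAST ABSOLUTE DEVIATIONS ESTIMATOR OF THE MICHAELIS–MENTEN FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known necessary and sufficient condition for the existence of a least absolute deviations estimator of the Michaelis–Menten function requires a search of the parameter space. We replace it by finitely many explicit sign conditions. For $m$ positive data points with $n$ distinct concentrations, they involve at most $\binom m2+1$ polynomials of degree less than $n$. For $n\ge3$ the conditions have degree at most $2n-4$ in the weights. For $n\ge4$ and suitable responses, no criterion has lower degree. The order $m^2$ is also optimal in the worst case, among proofs of nonexistence by linear lower bounds. For distinct concentrations and suitably unimodal data, we obtain a closed-form necessary and sufficient condition in every $\ell_p$ norm, $1\le p<\infty$.

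## 1. INTRODUCTION

In the simplest enzymatic reaction, an enzyme binds a substrate and the resulting complex releases a product. In the quasi-steady state, the velocity depends on the substrate concentration $S$ through the Michaelis–Menten function [16]

$$V(S)=\frac{aS}{b+S},\qquad (a,b)\in\mathcal P=(0,\infty)^2 .$$

Here $a=V_{\max}$ is the limiting velocity and $b=K_M$ is the Michaelis constant.

Throughout, $(w_i,S_i,V_i)$, $i=1,\dots,m$, $m\ge2$, are positive weights, concentrations and responses, and $s_1<\dots<s_n$ are the distinct concentrations. An *$\ell_p$ estimator*, $1\le p<\infty$, is a minimizer on $\mathcal P$ of

$$F_p(a,b)=\sum_{i=1}^m w_i\,|V_i-a\varphi_i(b)|^p,\qquad \varphi_i(b)=\frac{S_i}{b+S_i}.$$

We also use this formula for $b=0$. A minimizer may fail to exist, because the curves can degenerate to constants or to lines through the origin. Put

$$E_0=\min_{c>0}\sum_i w_i|V_i-c|^p,\qquad E_\infty=\min_{c>0}\sum_i w_i|V_i-cS_i|^p,\qquad E=\min\{E_0,E_\infty\}.$$

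For least squares, let $\bar V$ be the best constant and $\bar k$ the best slope. Hadeler, Jukić and Sabo [10] proved that an estimator exists if

$$\Big(E_0\le E_\infty,\ \ \sum_i w_i\frac{V_i-\bar V}{S_i}<0\Big)\quad\text{or}\quad\Big(E_\infty\le E_0,\ \ \sum_i w_iS_i^2(V_i-\bar kS_i)<0\Big). \tag{1.1}$$

Unless stated otherwise, we take $p=1$, write $F=F_1$, and speak of the *least absolute deviations (LAD) estimator*. Building on ideas of Demidenko [4], Sabo [17, Theorem 3.1] proved that it exists if and only if

$$F(a,b)\le E\quad\text{for some }(a,b)\in\mathcal P. \tag{1.2}$$

He pointed out that (1.2) is hard to verify, and proposed a sufficient condition analogous to (1.1). Jukić [11] had obtained a theoretical criterion for reciprocals of polynomials. Criteria based on an existence level were later proved for general continuous functions bounded below [12] and for general $\ell_p$ fitting [13]. Like (1.2), they leave open whether a suitable parameter point can be found. Numerical searches over the nonlinear parameter [1] do not by themselves prove that there is none.

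We obtain the following results.

**(I)** *For all positive data, existence is decided by explicit sign conditions on at most $\binom m2+1$ polynomials of degree less than $n$* (Theorem 3.1).

**(II)** *For $n\ge3$ these conditions have degree at most $2n-4$ in the weights. For any concentrations with $n\ge4$, there are responses for which no criterion has lower degree* (Theorem 3.2).

**(III)** *In the worst case, a proof of nonexistence by linear lower bounds needs a number of bounds of exact order $m^2$* (Theorem 3.3).

**(IV)** *If the concentrations are distinct, and $V_i$ and $V_i/S_i$ are unimodal in the sense of (3.4) and (3.5), a closed-form test is necessary and sufficient for every $1\le p<\infty$* (Theorem 3.4).

General quantifier elimination [2] already implies that some finite criterion exists. To our knowledge, the explicit criterion, its two optimality properties and the necessity in (IV) are new.

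Section 2 reduces (1.2) to a weighted quantile whose weights do not depend on $b$. Section 3 proves the existence results. Section 4 gives two examples, one of which shows that the sufficient conditions in [17] need a correction when there are ties.

## 2. WEIGHTED QUANTILES OF DATA

We first recall why (1.2) is a criterion, since we need this fact for every $p$.

**Lemma 2.1** (cf. [13, 17]). *For $1\le p<\infty$, an $\ell_p$ estimator exists if and only if $F_p(a,b)\le E$ for some $(a,b)\in\mathcal P$.*

*Proof.* The closure of the set of model vectors $(a\varphi_i(b))_i$ is the closed cone over the compact arc $(S_i/(1-t+tS_i))_i$, $0\le t\le1$. The objective attains its minimum on this cone, and the minimum equals $\inf_{\mathcal P}F_p\le E$. The only vectors added by the closure are constants and lines, where the objective is at least $E$. So an infimum below $E$ is attained in $\mathcal P$. An infimum equal to $E$ is attained exactly at the points with $F_p\le E$. ∎

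Now let $p=1$, and put

$$B=\{\lambda\in\mathbb R^m:|\lambda_i|\le w_i\},\qquad R_\lambda(b)=\sum_i\lambda_i\varphi_i(b).$$

Every $\lambda\in B$ gives the standard dual bound

$$F(a,b)\ge\lambda\cdot V-aR_\lambda(b). \tag{2.1}$$

Equality holds exactly when $\lambda_i=w_i\operatorname{sign}(V_i-a\varphi_i(b))$ for every nonzero residual.

The $i$th residual vanishes on the line

$$a=\ell_i(b):=V_i+\frac{V_i}{S_i}\,b .$$

These lines form the direct linear plot of Eisenthal and Cornish-Bowden [7]. We give $\ell_i$ the *mass* $u_i=w_iV_i$ and put $U=\sum u_i$. Comparison with the constant $\min_iV_i$ shows that $0\le E<U$.

Let $b_1<\dots<b_{N-1}$ be the positive abscissae at which distinct lines cross, and put $b_0=0$, $b_N=\infty$. Then $N\le\binom m2+1$. Write $J_j=[b_{j-1},b_j]\cap\mathbb R$.

Fix a level $e\in[0,U)$. For each $j$, list the lines from lowest to highest in the interior of $J_j$, ordering coinciding lines by index. Let $k=k_j$ be the first index in the list at which the accumulated mass reaches $(U-e)/2$. Define $\lambda^j$ by

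$$\lambda^j_i=\begin{cases}-w_i,& i\text{ precedes }k,\\ \phantom{-}w_i,& i\text{ follows }k,\end{cases}\qquad \lambda^j_k=\frac1{V_k}\Big(e-\sum_{i\ne k}\lambda^j_iV_i\Big). \tag{2.2}$$

This is Dantzig's rule for the continuous knapsack problem [3]. The next lemma passes between a difference and a quotient, as in fractional programming [6].

**Lemma 2.2.** *We have $\lambda^j\in B$ and $\lambda^j\cdot V=e$. For $b\in J_j$,*

$$G_e(b):=\max_{a>0}\frac{e-F(a,b)}{a}=R_{\lambda^j}(b)=\min_{1\le h\le N}R_{\lambda^h}(b),$$

*and the maximum is attained at $a=\ell_{k_j}(b)$.*

*Proof.* Let $q=(U-e)/2$, and let $q'$ be the mass preceding $k$. Then $0<q-q'\le u_k$ and $\lambda^j_kV_k=u_k-2(q-q')$. Hence $|\lambda^j_k|\le w_k$, and $\lambda^j\cdot V=e$ holds by definition.

By (2.1), $(e-F(a,b))/a\le R_{\lambda^h}(b)$ for all $a$ and $h$. The $i$th residual equals $\varphi_i(b)(\ell_i(b)-a)$. Therefore, for $b\in J_j$ and $a=\ell_k(b)$, inequality (2.1) with $\lambda^j$ is an equality. ∎

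Minimizing $F$ itself over $a$ leads to a weighted median with weights depending on $b$. In Lemma 2.2 the masses are constant, so the selected line can change only at a crossing.

We also need a classical way of counting roots. Let $Q\ne0$ be a real polynomial. Remove any factor $t^h$, and write the rest as $q_0+\dots+q_dt^d$ with $q_0q_d\ne0$. Let $\pi_0,\pi_1,\dots$ be the power sums of its roots, computed by Newton's identities. For $\varepsilon\in\{0,1\}$ and $1\le k\le d$, put

$$D^\varepsilon_0=1,\qquad D^\varepsilon_k=\det(\pi_{i+l+\varepsilon})_{i,l=0}^{k-1},$$

$$Z(Q)=\frac12\sum_{\varepsilon=0}^1\ \sum_{(k,l)}(-1)^{(l-k-1)/2}\operatorname{sign}(D_k^\varepsilon D_l^\varepsilon).$$

The inner sum is over the indices $k<l$ of consecutive nonzero terms of $D^\varepsilon_0,\dots,D^\varepsilon_d$ for which $l-k$ is odd. We set $Z(0)=0$.

**Lemma 2.3.** *For $Q\neq0$, the number of distinct positive roots of $Q$ is $Z(Q)$. It is determined by the signs of polynomials of degree at most $\max\{1,2d-2\}$ in $q_0,\dots,q_d$.*

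*Proof.* By Hermite's theorem, the signature of the Hankel matrix $(\pi_{i+l+\varepsilon})_{i,l=0}^{d-1}$ is the sum of $\operatorname{sign}(z^\varepsilon)$ over the distinct real roots $z$. By the rule of Frobenius, the inner sum above equals this signature. The rule applies because the leading minor whose order is the rank is nonzero. See [8, Chapters X and XV] for both results.

The Cauchy–Binet formula gives

$$D^\varepsilon_k=\sum_{|I|=k}\ \prod_{i\in I}z_i^\varepsilon\prod_{i<l,\ i,l\in I}(z_i-z_l)^2 ,$$

where $z_1,\dots,z_d$ are the roots. This is symmetric and has degree at most $2k-2+\varepsilon$ in each root. Hence $q_d^{2k-2+\varepsilon}D_k^\varepsilon$ is a polynomial of degree at most $2k-2+\varepsilon$ in the coefficients. Only $D_d^1$ exceeds the asserted bound, and $D_d^1=(-1)^d(q_0/q_d)D_d^0$. ∎

## 3. EXISTENCE RESULTS

We state the criterion first, then prove its two optimality properties, and finally treat data for which it can be replaced by a closed formula.

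Take $e=E$ in (2.2). Put $\Pi(b)=\prod_{h=1}^n(b+s_h)$ and $P_j=\Pi R_{\lambda^j}$. Define

$$Q_j(t)=(1+t)^{n-1}P_j\Big(\frac{b_{j-1}+b_jt}{1+t}\Big)\quad(j<N),\qquad Q_N(t)=P_N(b_{N-1}+t).$$

All these polynomials have degree at most $n-1$.

**Theorem 3.1.** *For arbitrary positive data, an LAD estimator exists if and only if at least one of the following holds:*

- *(a) $Q_j(0)\ge0$ for some $j\in\{2,\dots,N\}$;*
- *(b) $Q_j(1)\ge0$ for some $j\in\{1,\dots,N\}$;*
- *(c) $Z(Q_j)\ge1$ for some $j\in\{1,\dots,N\}$.*

*Existence can be decided exactly with $O(m^3\log m+m^2n^2)$ arithmetic operations and comparisons.*

*Proof.* By Lemma 2.1, an estimator exists if and only if $G_E(b)\ge0$ for some $b>0$. By Lemma 2.2, $G_E$ has the sign of $P_j$ on $J_j$.

Condition (a) says that $G_E\ge0$ at one of $b_1,\dots,b_{N-1}$. The substitution defining $Q_j$ maps $(0,\infty)$ onto the interior of $J_j$. So $G_E<0$ throughout that interior if and only if $Q_j(1)<0$ and $Q_j$ has no positive root. Lemma 2.3 now gives the equivalence.

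The level $E$ is obtained from two weighted medians, and the breakpoints from sorting $O(m^2)$ numbers. For each $j$, the vector $\lambda^j$ costs $O(m\log m)$ operations. Forming $Q_j$ and counting its positive roots by Sturm's algorithm costs $O(m+n^2)$ more. ∎

The proof also locates a point satisfying (1.2): whenever $b\in J_j$, $b>0$ and $P_j(b)\ge0$, the point $(\ell_{k_j}(b),b)$ is one. For relative deviations, $w_i=1/V_i$, all masses are equal, and the selected lines form an ordinary level of the arrangement. If the lines are also in general position, Dey's bound [5] shows that only $O(m^{4/3})$ different polynomials $P_j$ occur.

Fix the points $(S_i,V_i)$. By a *criterion of degree $d$* we mean a finite family of real polynomials in $w$, of degree at most $d$, whose signs determine for every positive $w$ whether an LAD estimator exists. The coefficients may depend on the points in any way.

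**Theorem 3.2.** *If $n\ge3$, Theorem 3.1 gives a criterion of degree $2n-4$. For any concentrations with $n\ge4$, there are positive responses for which no criterion of smaller degree exists.*

*Proof.* The breakpoints and the orders of the lines do not depend on $w$. A best constant can be found among the $V_i$ and a best slope among the $V_i/S_i$, so $E$ is the least of $2m$ linear forms in $w$. Signs of finitely many linear forms determine which form is least and determine all $k_j$. Once these are fixed, the coefficients of $Q_j$ are linear in $w$. Their signs and Lemma 2.3 give the upper bound.

For the lower bound we may assume $m=n$ and $S_1<\dots<S_m$. Indeed, we can give replicates equal responses and equal weights, which is a linear substitution in $w$.

The map $\lambda\mapsto P=\Pi R_\lambda$ is a linear bijection onto the polynomials of degree less than $m$, with inverse $\lambda_i=P(-S_i)/(S_i\Pi'(-S_i))$. Take

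$$P^*(b)=-b(b-1)^2(b+2S_m)^{m-4}.$$

Since $P^*(-S_i)>0$, the corresponding vector has entries $(-1)^{i-1}w_i^*$ with $w_i^*>0$. Their sum is zero, because $P^*(0)=0$. Choose

$$V_1=\varphi_2(1),\qquad V_3=\varphi_3(1),\qquad V_i=1\ \ (i\ge5\text{ odd}),\qquad V_i=\tfrac12\varphi_1(1)\ \ (i\text{ even}).$$

At $(a,b)=(V_1,0)$ the first residual vanishes, and at $(1,1)$ the third vanishes. At both points every other residual has the sign $(-1)^{i-1}$. Choose a compact interval $J\subset(0,\infty)$, with $1$ in its interior, such that the signs at $(1,1)$ persist at $(\ell_3(b),b)$ for $b\in J$.

For a weight vector $w$, put $\lambda_i=(-1)^{i-1}w_i$, $\sigma=\sum\lambda_i$ and $e=\lambda\cdot V-\sigma V_1$. For $k=1,3$, let $\lambda^{(k)}$ be $\lambda$ with its $k$th entry lowered by $\sigma V_1/V_k$. Consider only $w$ close to $w^*$ with $\sigma>0$. Then $\lambda^{(k)}\in B$ and $\lambda^{(k)}\cdot V=e$.

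The entries of $\lambda^{(1)}$ sum to zero. So $\Pi R_{\lambda^{(1)}}=bT(b)$, where $T$ has degree $m-2$ and is close to $P^*/b$. In particular, $T<0$ on $[0,\infty)\setminus J$. By (2.1):

- $F(a,0)\ge e$, with equality at $a=V_1$;
- $F(a,b)>e$ for all positive $b\notin J$.

Letting $b\to\infty$ with $a/b$ fixed gives $E_\infty\ge e$. Thus $E=e$.

For $b\in J$, inequality (2.1) with $\lambda^{(3)}$ is an equality at $a=\ell_3(b)$. Consequently,

$$\text{an estimator exists}\iff\max_JP\ge0,\qquad\text{where }P=\Pi R_{\lambda^{(3)}}. \tag{3.1}$$

We have $P(0)=\Pi(0)\,\sigma\,(1-V_1/V_3)$ and $V_1<V_3$. So $P=0$ forces $\sigma=0$ and then $w=0$. Hence $w\mapsto P$ is a linear bijection, and we may use the coefficients of $P$ as coordinates. In these coordinates, (3.1) holds for all $P$ close to $P^*$ with $P(0)>0$.

Let $P=(b-\beta)^2H(b)$, where $\beta$ is close to $1$, and $H$ has degree $m-3$, is close to $-b(b+2S_m)^{m-4}$, and satisfies $H(0)>0$. Then $\max_JP=0$. By (3.1), an estimator exists for $P$, but not for $P$ minus a small positive constant.

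Take any criterion and discard its zero polynomials. One of its members must vanish at each such $P$, since otherwise all signs would be locally constant. The pairs $(\beta,H)$ fill a nonempty open set, so a single member vanishes identically in $(\beta,H)$, including complex values. It therefore vanishes on every complex polynomial of degree $m-1$ with a multiple root.

The discriminant of a polynomial of degree $m-1$ is irreducible over $\mathbb C$ and has degree $2m-4$ in the coefficients [9, Chapter 12]. By the Nullstellensatz it divides that member. ∎

We next consider the number of polynomials. A finite set $\mathcal C\subset B$ is a *certificate of nonexistence* if, at every $(a,b)\in\mathcal P$, the right-hand side of (2.1) exceeds $E$ for some $\lambda\in\mathcal C$.

**Theorem 3.3.** *Whenever no LAD estimator exists, there is a certificate with at most $\binom m2+1$ elements. For every integer $r\ge1$, there are data with $m\le8r+3$ and no LAD estimator for which every certificate has at least $r(r+1)$ elements.*

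This bounds the size of certificates, not the running time of arbitrary algorithms. The last step of the proof follows the idea of hiding sets [14].

*Proof.* If no estimator exists, $\{\lambda^1,\dots,\lambda^N\}$ is a certificate by Lemma 2.2. For the lower bound, fix $r$ and let $\eta>0$ be small. All constants and neighborhoods below are independent of $\eta$.

*Step 1: the core data.* Put $\varphi(b)=2/(b+2)$ and $z_i(b)=\varphi_i(b)/(V_i\varphi(b))$. Take two groups of points.

- The *main points* $i=1,\dots,2r$ have $S_i=1$ for odd $i$ and $S_i=3$ for even $i$. Their responses are $V_i=\varphi_i(i)/\varphi(i)$ and their masses are $1$.
- The *light points* $l=-r,\dots,r$ have concentration $2$ and response $1/(1+\eta l)$. Their mass is $\eta$ for $|l|<r$ and $\eta+\frac14$ for $|l|=r$.

Let $F^0$ be the objective for these $4r+1$ points, and let $G^0$ be the function of Lemma 2.2 at the level $e=1$. The substitution $1/a=z\varphi(b)$ gives

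$$\frac{G^0(b)}{\varphi(b)}=\max_{z>0}\Big[z-\sum_{i=1}^{2r}|z-z_i(b)|-L(z-1)\Big],\qquad L(y)=\eta\sum_{l=-r}^r|y-\eta l|+\tfrac12\max\{|y|,r\eta\}.$$

For a main point, $z_i(i)=1$. The function $z_i$ has negative derivative for odd $i$ and positive derivative for even $i$.

Let $j\in\{1,3,\dots,2r-1\}$. At $b=j$, exactly $r$ of the main values $z_i$ are below $z_j$, and $r-1$ are above it. For $b$ in a neighborhood $I_j$ of $j$, the first two terms in the bracket thus have total slope $1$ just left of $z=z_j(b)$ and $-1$ just right of it. The bracket is concave, and $L$ has Lipschitz constant less than $1$. So the maximum is attained at $z=z_j(b)$, that is, at $a=\ell_j(b)$.

Using $y=z_j(b)-1$ as a coordinate on $I_j$, we obtain

$$G^0/\varphi=A_j(y)-L(y),$$

where $A_j$ is analytic and independent of $\eta$.

*Step 2: a rational correction.* Let $\Pi_1(b)=\prod_{s=4}^{4r+5}(b+s)$. Prescribe $T(0)$, and prescribe $T,T',T''$ at the $r$ odd nodes. Hermite interpolation gives a polynomial $T$ of degree at most $3r$ such that $\tilde G=G^0+T/\Pi_1$ satisfies $\tilde G(0)=0$ and, on each $I_j$,

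$$\tilde G/\varphi=y^2-\tfrac14\eta^2-\big(L(y)-L(0)\big)+\rho_j(y). \tag{3.2}$$

Here $\rho_j$ is analytic and vanishes to at least third order at $0$. The interpolation data stay bounded as $\eta\to0$. Hence so do the coefficients of $T$, and $\rho_j'(y)=O(y^2)$ uniformly.

For $|t|\le r$, the function $(L(\eta t)-L(0))/\eta^2$ is the piecewise linear interpolant of $t^2$ at the integers, so it is at least $t^2$. Thus (3.2) is at most $-\eta^2/4+O(\eta^3)$ for $|y|\le r\eta$. For $|y|>r\eta$, the function $L$ grows in $|y|$ at rate at least $\frac12$. After shrinking $I_j$, the expression (3.2) therefore decreases in $|y|$ there. It follows that $\tilde G<0$ on $I_j$.

By Lemma 2.2, $G^0$ is a minimum of functions $R_\lambda$ with uniformly bounded $\lambda$. So $\tilde G$ is uniformly Lipschitz on $[0,\infty)$ and uniformly $O(1/b)$ at infinity. Since $\tilde G(0)=0$, we get $\tilde G(b)\le Kb/(1+b)^2$ for a constant $K$. Hence, for a sufficiently large constant $M$,

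$$G(b):=\tilde G(b)-M\,\frac{b\prod_{j\text{ odd}}(b-j)^4}{\Pi_1(b)}<0\qquad(b>0).$$

Indeed, outside the $I_j$ the fraction is at least a positive constant times $b/(1+b)^2$. Moreover, $G(0)=0$, and

$$G/\varphi=-\tfrac14\eta^2+O(\eta^3)\qquad\text{at }y=\eta t,\ t\in\{-r,\dots,r\}. \tag{3.3}$$

*Step 3: realizing the correction by data.* The numerator of $G-G^0$ has degree at most $4r+1$. So

$$G-G^0=\sum_{s=4}^{4r+5}\nu_s\frac{s}{b+s}$$

for some real $\nu_s$. For each $\nu_s\ne0$, add a point with concentration $s$, weight $|\nu_s|$ and response $V'_s>0$. Choose $V'_s$ so that its line lies above all core lines on $[0,\infty)$ if $\nu_s>0$, and below them if $\nu_s<0$. There are now at most $8r+3$ points.

With $e=1+\sum\nu_sV_s'$, the full objective satisfies

$$\frac{e-F(a,b)}a\le\frac{1-F^0(a,b)}a+G(b)-G^0(b),$$

with equality on every core line. Hence $\max_{a>0}(e-F(a,b))/a=G(b)$ for $b\ge0$. This gives $E_0=e$ and $F>e$ on $\mathcal P$. Passing to the limit gives $E_\infty\ge e$. So $E=e$, and no estimator exists.

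*Step 4: counting.* Consider the $r(r+1)$ test points $(\ell_j(b),b)$ given by

$$j\in\{1,3,\dots,2r-1\},\qquad z_j(b)=1+\eta t,\qquad t\in\{-r,-r+2,\dots,r\}.$$

By (3.3), each of them has $F=E+\eta^2/4+O(\eta^3)$.

The weighted residual of a core point is $u_i(1-z_i/z)$. For any two test points, some core point has weighted residuals of opposite signs and of absolute value at least $\eta^2/2$. For equal $j$ and $t<t'$, take the light point $t+1$. For $j<j'$, take the main point $j+1$.

Let $\lambda\in B$. At one of the two test points, the product of that residual and the corresponding entry of $\lambda$ is nonpositive. There the right-hand side of (2.1) is at most $F-\eta^2/2<E$. So each element of a certificate serves at most one test point. ∎

Theorem 3.2 excludes a criterion of bounded degree for general data. We now show that a closed formula suffices for unimodal data.

Let $1\le p<\infty$ and $S_1<\dots<S_m$. Define a best constant $c$ and a vector $\lambda$ as follows.

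- If $p>1$, let $c$ be the unique best constant, and put $\lambda_i=pw_i|V_i-c|^{p-1}\operatorname{sign}(V_i-c)$.
- If $p=1$, list the points by increasing $V_i$, breaking ties by decreasing $S_i$. Let $\mu$ be the first index at which the accumulated weight reaches half of the total, and put $c=V_\mu$. Put $\lambda_i=-w_i$ before $\mu$, $\lambda_i=w_i$ after $\mu$, and $\lambda_\mu=-\sum_{i\ne\mu}\lambda_i$.

Set $\Delta_0=\sum\lambda_i/S_i$. Let $\Delta_\infty$ be the same quantity for the *reflected data* $(w_iS_i^p,\,1/S_i,\,V_i/S_i)$. The *boundary test* is the condition

$$(E_0\le E_\infty\text{ and }\Delta_0<0)\quad\text{or}\quad(E_\infty\le E_0\text{ and }\Delta_\infty<0).$$

For $p=2$ it is (1.1). For $p=1$ without ties it is the condition of [17, Proposition 3.2].

**Theorem 3.4.** *Let $1\le p<\infty$ and $S_1<\dots<S_m$. The boundary test is sufficient for the existence of an $\ell_p$ estimator. It is also necessary if, for some $r,s\in\{1,\dots,m\}$,*

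$$V_1<\dots<V_r\ge V_{r+1}\ge\dots\ge V_m, \tag{3.4}$$

$$V_1/S_1\le\dots\le V_s/S_s>V_{s+1}/S_{s+1}>\dots>V_m/S_m. \tag{3.5}$$

*Proof.* The objective of the reflected data at $(a,b)$ equals $F_p(a/b,1/b)$. Reflection interchanges $E_0$ with $E_\infty$, and (3.4) with (3.5). It therefore suffices to assume $E=E_0$ and to study the sign of $\Delta_0$.

We have $\sum\lambda_i=0$, and convexity of $|\cdot|^p$ gives

$$F_p(a,b)\ge E-aR_\lambda(b). \tag{3.6}$$

Along the path $a=c/\varphi_\mu(b)$, where $\mu$ is arbitrary if $p>1$, the right derivative of $F_p$ at $b=0$ is $-cR_\lambda'(0)=c\Delta_0$. For $p>1$ this is the chain rule. For $p=1$, the rule for ties makes (3.6) an equality on this path for small $b$. Thus $\Delta_0<0$ implies existence by Lemma 2.1.

Now assume (3.4) and $\Delta_0\ge0$. If $\lambda=0$, then all $V_i$ are equal, so $E=0<F_p$ on $\mathcal P$. Let $\lambda\ne0$.

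There are no indices $i<j<k$ with $\lambda_i>0$, $\lambda_j<0$ and $\lambda_k>0$. Such indices would give $V_i\ge V_j$ and $V_j<V_k$, contrary to (3.4). For $p=1$, the strict inequality comes from the rule for ties.

We finish with a sign-change argument of the type in [15]. Fix $b>0$, and put $x_i=1/S_i$ and $\psi(x)=x/(1+bx)$. This function is strictly increasing and strictly concave. Let $g$ be its secant through the least and the greatest $x_i$ with $\lambda_i>0$, or its tangent if these coincide. Then $g$ has a slope $\gamma>0$.

We have $\psi(x_i)\ge g(x_i)$ whenever $\lambda_i>0$, and $\psi(x_i)<g(x_i)$ whenever $\lambda_i<0$. At least one $\lambda_i$ is negative. Therefore

$$-\frac{R_\lambda(b)}b=\sum_i\lambda_i\psi(x_i)>\sum_i\lambda_ig(x_i)=\gamma\Delta_0\ge0 .$$

By (3.6), $F_p>E$ on $\mathcal P$, so no estimator exists. ∎

In particular, the least squares condition (1.1) of [10] is necessary under (3.4) and (3.5). For increasing responses and $p=1$, the remaining hypothesis cannot be weakened.

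**Proposition 3.5.** *Let $p=1$, $S_1<\dots<S_m$ and $V_1<\dots<V_m$. The boundary test is equivalent to existence for all positive weights if and only if (3.5) holds for some $s$.*

*Proof.* One direction is Theorem 3.4. If (3.5) fails, then after reflection and reindexing there are $i<j<k$ with

$$V_i\ge V_j,\qquad V_j<V_k<V_jS_k/S_j .$$

Consider the model curves through $(S_j,V_j)$, and write their values at $S_k$ and $S_i$ as $V_j+x$ and $V_j-\chi(x)$. Here $x$ runs from $0$, for the constant, to $X=V_j(S_k/S_j-1)$, for the line. The reciprocal of a model function is affine in $1/S$. It follows that $\chi$ is increasing and strictly concave, with $\chi(0)=0$.

Put $x_0=V_k-V_j\in(0,X)$. Take $w_i=1$ and

$$\chi(x_0)/x_0<w_k<\min\{\chi'(0),\ \chi(X)/x_0\}.$$

Up to an additive constant, the points $i,j,k$ contribute $\Phi(x)=\chi(x)+w_k|x-x_0|$ to $F$. This function satisfies $\Phi(x_0)<\Phi(0)<\Phi(X)$ and $\Phi'(0)>0$.

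Give the other points weights so small that these strict inequalities persist for $F$. Take $w_j$ so large that $\mu=j$ and the best line passes through $(S_j,V_j)$. Then $E_0<E_\infty$ and $\Delta_0>0$, so the test fails. But $F<E$ at $x=x_0$, so an estimator exists. ∎

## 4. NUMERICAL EXAMPLES

The first example applies Theorem 3.1 where the boundary test is inconclusive. The second concerns ties.

**Example 1.** For $|\delta|<1$, consider the data

| $w_i$ | $5$ | $27$ | $48+\delta$ | $25$ |
|---|---|---|---|---|
| $S_i$ | $1$ | $2$ | $3$ | $4$ |
| $V_i$ | $2$ | $1$ | $7$ | $1$ |

Here $E_0=292+5\delta$ and $E_\infty=296.5+5.5\delta$, so $E=E_0$. For $b>0$ we have $\ell_4<\ell_2<\ell_1<\ell_3$. Thus $N=1$, and no model curve passes through two of the points. Formula (2.2) gives $\lambda^1=(4-\delta,-27,48+\delta,-25)$ and

$$P_1(b)=2b\big[\delta(b+2)(b+4)-3(b-1)^2\big].$$

By Theorem 3.1, an estimator exists exactly when $\delta\ge0$. Since $\Delta_0=\frac14-\frac23\delta$, the boundary test detects it only for $\delta>\frac38$. For $\delta=0$, the only point satisfying (1.2) is $(a,b)=(4,1)$, so a numerical search for such a point would almost certainly miss it.

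**Example 2.** Take unit weights, $S=(1,2,3,4)$ and $V=(4,4,4,5)$. The responses are nondecreasing and not all equal, and the ratios $V_i/S_i$ decrease. These are the hypotheses of [17, Corollary 3.2.1]. However, $\lambda=(1,-1,-1,1)$ lies in $B$, satisfies $\lambda\cdot V=1=E_0$, and has

$$R_\lambda(b)=-b\Big(\frac1{b+1}-\frac1{b+2}-\frac1{b+3}+\frac1{b+4}\Big)<0\qquad(b>0)$$

by strict convexity. By (2.1), $F>E$ on $\mathcal P$, so no estimator exists.

That corollary, and [17, Proposition 3.2] on which it rests, therefore need a correction for ties. Tied residuals cannot be given the sign zero. For distinct concentrations, the ordering used in Theorem 3.4 supplies the correct signs. The criterion (1.2) is unaffected.
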